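\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Optimal graphs for RNA velocity on branching trajectories with bounded acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RNA velocities are usually denoised on a graph computed from cell states, and such a graph can mix lineages near a bifurcation. We determine what this costs and how to avoid it. States are observed exactly and velocities with independent Gaussian noise. Trajectories may branch any number of times, provided that speed is bounded above and below, acceleration is bounded, and the past of a cell is a Lipschitz function of its present state. We construct an estimator that repeatedly realigns its neighborhoods with the estimated velocity. At every cell of every sample, its error matches a two-point lower bound up to a factor depending only on the dimension and the model constants. That bound also applies to an oracle who knows the branch labels. For $N$ uniformly sampled cells in dimension $d\ge2$, the minimax squared error has order $N^{-2/(2d+1)}$, and Laplacian regularization on a velocity-dependent graph attains it. The best worst-case order for a linear smoother whose weights depend only on the states is $N^{-1/(d+1)}$. In the same setting, the minimax error for locating the ancestor of a cell is $N^{-1/(2d+1)}$ up to logarithmic factors. Thus, in contrast with smooth fields, integration along a lineage brings no polynomial gain in the worst case.
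\end{abstract}

\section{Introduction}

RNA velocity assigns to each cell in a snapshot an estimate of the time derivative of its expression state \cite{lamanno,bergen}. The raw estimates are noisy and are pooled over a neighborhood graph. The resulting velocities can depend strongly on that graph \cite{gorin,zheng}.

Meng and Wang \cite{mw} studied this pooling step as a statistical problem. They computed the attenuation of a lineage contrast under Laplacian regularization in block models, and showed that a proximity graph can keep a positive fraction of cross-branch edges near a bifurcation. Their results explain how a given graph fails, and they raise three further questions. Can one do as well as an oracle who knows the branches? Is the defect shared by every graph computed from the cell states? How accurately can any method recover the lineages themselves?

Existing theory does not answer these questions. Minimax results for Laplacian regularization concern Sobolev classes on domains and manifolds \cite{green}. Work on intersecting manifolds describes the limiting graph operator \cite{belkin,bungert}. Minimax results for dynamics observed through trajectories or snapshots assume a field that is at least Lipschitz \cite{schotz,henneuse,yi}, and trajectories of such a field cannot branch. The closest observation model is that of Koltchinskii, Sakhanenko and Cai \cite{ksc}, who estimate integral curves of a twice differentiable field and name branching as a case that their theory leaves open.

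We place the regularity assumptions on the trajectories. Speed is bounded above and below. Acceleration is bounded, as it is in the splicing equations. Cells in similar states have similar pasts, although their futures may differ. These conditions force the velocity to vary by at most $O(\ell)$ on a tube of length $\ell$ and width $\ell^2$ that points along the velocity. The appropriate neighborhood of a cell therefore depends on the quantity being estimated.

Our first result shows that this circularity is harmless. An estimator that alternates between averaging and realigning its tubes has, at each cell, an error controlled by the number of cells in the true tubes. The bound holds for every configuration of cells and has no logarithmic loss. A two-point lower bound, over a class with enlarged constants, matches it up to a factor depending on those constants and the dimension, even when all branches and labels are known.

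Our second result gives the price of building the graph from states alone. For uniformly sampled cells in dimension $d\ge2$, root mean squared error $\epsilon$ requires order $\epsilon^{-(2d+1)}$ cells in the worst case. The best linear smoother with state-dependent weights requires order $\epsilon^{-(2d+2)}$. For estimation at a point, a single bifurcation of unknown position and orientation already forces the slower rate on all such smoothers.

Our third result concerns lineages, again under uniform sampling. For twice differentiable fields, an integral curve can be estimated with error $N^{-2/(d+3)}$ \cite{ksc}, which is polynomially smaller than the error $N^{-2/(d+4)}$ for the field. In our class, ancestors and velocities have the same minimax exponent. The proof hides a systematic drift of all lineages in the parities of many small motions.

Several ingredients come from elsewhere. Iterative reshaping of neighborhoods appears in structure-adaptive estimation \cite{hjs} and steering kernels \cite{takeda}, and our acceptance rule is in the spirit of Lepski's method \cite{lepski}. Square-root regularity from bounded acceleration is familiar for scalar balance laws \cite{dafermos}, and the tubes have the scaling of curvelets \cite{candes}. Linear methods are known to lose when a class is much smaller than its convex or quadratic hull \cite{dj,hayakawa}. The hidden drift combines Mather's infinite repetition trick \cite{mather}, commutators used as logical gates as in Barrington's theorem \cite{barrington}, and the XOR lemma for total variation \cite{sahai}.

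As in \cite{mw}, we take the initial velocity estimates as given and unbiased. We do not treat errors of kinetic inference, stationary cells, or jumps of the velocity along a trajectory. We also assume no relation between the sampling density and the field.

\section{Mathematical models}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,e_2,\dots$ for the coordinate vectors. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constants $A,\Lambda$ below.

\subsection{Branching cell-state dynamics}

Let $\mathcal M\subseteq\R^p$ be any set, and let $A,\Lambda\ge1$. A field $v:\mathcal M\to\R^p$ belongs to $\F(A,\Lambda)$ if there are maps $\Phi_t:\mathcal M\to\mathcal M$, $t\ge0$, with
\[
\Phi_0=\id,\qquad \Phi_{s+t}=\Phi_s\circ\Phi_t,\qquad \partial_t\Phi_t(x)=-v(\Phi_t(x)),
\]
such that, for all $x,y\in\mathcal M$,
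\begin{align}
&A^{-1}\le |v(x)|\le A, \label{F1}\\
&|v(\Phi_t(x))-v(x)|\le At &&(t\ge0), \label{F2}\\
&|\Phi_t(x)-\Phi_t(y)|\le\Lambda|x-y| &&(0\le t\le1). \label{F3}
\end{align}
We call $\Phi_t(x)$ the ancestor of $x$. The maps $\Phi_t$ need not be injective, and a bifurcation occurs when distinct states share an ancestor. The set $\mathcal M$ may be a tree, a branched surface, or all of $\R^p$.

Condition \eqref{F2} is suggested by the splicing equations $\dot u=\alpha(t)-\beta u$ and $\dot s=\beta u-\gamma s$. If the transcription rate $\alpha$ is bounded, then $\ddot s$ is bounded, however abruptly $\alpha$ switches. Condition \eqref{F3} says that two lineages cannot approach each other by more than a factor $\Lambda$ in unit time. In particular, they never merge.

The basic example on $\mathcal M=\R^p$ is
\begin{equation}
v(x)=\theta+b(\nu\cdot x-y_0)\,\nu,\qquad b(y)=\operatorname{sgn}(y)\min\{|y|/(2p),1\}^{1/2},
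\label{fork}
\end{equation}
where $\theta,\nu$ are orthonormal and $y_0\in\R$. A cell in the hyperplane $\nu\cdot x=y_0$ can leave it at any moment, on either side, along a parabola. This field belongs to $\F(2,1)$.

Two consequences of the definition will be used. Integrating \eqref{F2} gives
\begin{equation}
|\Phi_t(x)-x+tv(x)|\le At^2/2.
\label{taylor}
\end{equation}
For $z_0,\dots,z_n\in\mathcal M$ and $n\Delta\le1$, telescoping the points $\Phi_{(n-k)\Delta}(z_k)$ gives
\begin{equation}
|z_n-\Phi_{n\Delta}(z_0)|\le\Lambda\sum_{k<n}|z_{k+1}-\Phi_\Delta(z_k)|.
\label{telescope}
\end{equation}
Letting $\Delta\to0$ in these inequalities shows that $v$ determines $\Phi$.

\subsection{Observations and state-only smoothers}

We observe states $X_1,\dots,X_N\in\mathcal M$ and initial velocity estimates
\[
Y_i=v(X_i)+\xi_i,
\]
where the $\xi_i$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors, independent of the states, and $\sigma>0$. Let $V$ and $Y$ be the matrices with rows $v(X_i)^\top$ and $Y_i^\top$. The risk of an estimator is
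\[
\mathcal R(\widehat V,v)=N^{-1}\E\|\widehat V-V\|_F^2 .
\]

An estimator is a \emph{state-only smoother} if its value at each cell, or at each query point, has the form
\begin{equation}
w_0+\sum_{k=1}^NW_kY_k,
\label{linear}
\end{equation}
where $w_0\in\R^p$ and $W_k\in\R^{p\times p}$ are arbitrary measurable functions of the states and of the cell or point in question. This includes Laplacian regularization $(I+\rho L)^{-1}Y$, neighbor averaging and all other linear graph filters, whenever the graph and the tuning parameters are chosen without looking at $Y$.

\subsection{Velocity-aligned estimator}

Define the tube
\[
\mathcal T(x,a,\ell,w)=\{y\in\R^p:\ |y-x-ta|\le w\text{ for some }|t|\le\ell\},
\]
and set
\[
H=3(1+\Lambda+2A)^2,\qquad M=(24H)^2,\qquad \ell_j=2^{-j},\qquad \Gamma_j=\frac{M\ell_j}{\sqrt p}\,\mathbb Z^p .
\]
To estimate $v(x)$, start from $a_0=0$ and repeat the following steps for $j=0,1,\dots$.
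\begin{enumerate}
\item Take as neighbors of $x$ the cells in $\mathcal T(x,a_j,\ell_j,2M\ell_j^2)$.
\item Average their $Y_i$, and round the average to a nearest point $a'$ of $\Gamma_{j+1}$.
\item If there is at least one neighbor and $|a'-a_j|\le2M\ell_j$, set $a_{j+1}=a'$. Otherwise set $a_{j+1}=a_j$.
\end{enumerate}
The \emph{velocity-aligned estimator} is $\widehat v(x)=\lim_ja_j$. By construction, $a_j\in\Gamma_j$ and
\begin{equation}
|\widehat v(x)-a_j|\le4M\ell_j.
\label{clip}
\end{equation}
In particular, its error never exceeds $5M$. The procedure uses $A$ and $\Lambda$, but not $\sigma$, $\mathcal M$ or any branch labels. We have not optimized the constants.

\section{Results}

\subsection{Optimal estimation at every cell}

In this subsection and the next, the states are arbitrary fixed points of $\mathcal M$. The following lemma shows that a tube along the velocity can safely contain cells from different branches.

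\begin{lemma}[Regularity along tubes]\label{lem:tube}
If $v\in\F(A,\Lambda)$, then for all $x,y\in\mathcal M$ and $t\in\R$,
\[
|v(y)-v(x)|\le H\bigl(|t|+|y-x-tv(x)|^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $H_0=1+\Lambda+2A$ and $D=|v(y)-v(x)|$. By \eqref{F3} and \eqref{taylor}, $sD\le(1+\Lambda)|x-y|+As^2$ for $0\le s\le1$. Taking $s=|x-y|^{1/2}$, or using $D\le2A$ if $|x-y|>1$, gives
\[
|v(y)-v(x)|\le H_0|x-y|^{1/2}.
\]
Put $e=|y-x-tv(x)|$. If $t\le0$, then $|y-\Phi_{|t|}(x)|\le e+At^2/2$. The last display and \eqref{F2} yield
\[
D\le A|t|+H_0(e+At^2/2)^{1/2}\le H_0^2|t|+H_0\sqrt e .
\]
If $t>0$, apply this bound to $(y,x,-t)$, noting that $|x-y+tv(y)|\le e+tD$. Then
\[
D\le H_0^2t+H_0\sqrt e+H_0\sqrt{tD}\le\tfrac32H_0^2t+H_0\sqrt e+\tfrac12D .
\]
The claim follows because $H=3H_0^2$.
\end{proof}

Let $n(x,s)$ be the number of cells in $\mathcal T(x,v(x),s,s^2)$. Define the \emph{local resolution}
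\[
r(x)=\inf\{s>0:\ s^2n(x,s)\ge p\sigma^2\}.
\]
It is the scale at which bias and noise balance for an oracle who averages over the true tube.

\begin{theorem}[Pointwise upper bound]\label{thm:upper}
For every $v\in\F(A,\Lambda)$, every configuration of cells, every $x\in\mathcal M$ and every $u\ge1$,
\[
\mathbb P\bigl(|\widehat v(x)-v(x)|>5Mu\,r(x)\bigr)\le2e^{-pu^2}.
\]
Consequently, $\E|\widehat v(x)-v(x)|^2\le50M^2r(x)^2$.
\end{theorem}

\begin{proof}
Write $r=r(x)$ and $G_j=\{a\in\Gamma_j:|a-v(x)|\le M\ell_j\}$. Then $a_0\in G_0$. A ball of radius $\sqrt p$ contains at most $(\frac32\sqrt{2\pi e})^p\le e^{2p}$ integer points, by comparison of volumes. Hence $G_j$ has at most $e^{2p}$ elements.

Fix $j$ with $\ell_j>r$, and fix $a\in G_j$. We have
\begin{equation}
\mathcal T(x,v(x),\ell_j,\ell_j^2)\subseteq\mathcal T(x,a,\ell_j,2M\ell_j^2)\subseteq\mathcal T(x,v(x),\ell_j,4M\ell_j^2).
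\label{sandwich}
\end{equation}
By the second inclusion and Lemma~\ref{lem:tube}, each cell in the middle tube satisfies
\[
|v(X_i)-v(x)|\le H(1+2\sqrt M)\ell_j\le M\ell_j/8.
\]
By the first inclusion, the middle tube contains $n\ge n(x,\ell_j)\ge p\sigma^2/r^2$ cells. Since $\mathbb P(\chi_p^2>s)\le2^{p/2}e^{-s/4}$, the average of their noise vectors has norm greater than $4\ell_j$ with probability at most $2^{p/2}e^{-4n\ell_j^2/\sigma^2}$. Let $B_j$ be the event that this happens for some $a\in G_j$. Then
\[
\mathbb P(B_j)\le e^{3p-4p\ell_j^2/r^2}\le e^{-p\ell_j^2/r^2}.
\]

Suppose that $a_j\in G_j$ and that $B_j$ does not occur. Adding the bias, the noise and the rounding error gives
\[
|a'-v(x)|\le M\ell_j/8+4\ell_j+M\ell_j/4\le M\ell_{j+1}.
\]
Thus $a'$ is accepted, and $a_{j+1}\in G_{j+1}$.

Let $J$ be the first index with $\ell_J\le ur$. By induction, $a_J\in G_J$ outside an event of probability at most
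\[
\sum_{j<J}\mathbb P(B_j)\le\sum_{k\ge0}e^{-p4^ku^2}\le2e^{-pu^2}.
\]
When $a_J\in G_J$, Eq.~\eqref{clip} gives $|\widehat v(x)-v(x)|\le5M\ell_J\le5Mur$. Integrating the tail bound proves the last assertion.
\end{proof}

The square root in Lemma~\ref{lem:tube} is what makes the iteration contract: a velocity error $M\ell$ in one round causes a bias of order only $\sqrt M\ell$ in the next. The proof remains valid if the iteration stops at any $j$ with $\ell_j\le\sigma\sqrt{p/N}$, because $r(x)\ge\sigma\sqrt{p/N}$. For fixed $\sigma$, all cells can therefore be processed in $O(pN^2\log N)$ operations.

\begin{theorem}[Pointwise lower bound with known branches]\label{thm:local}
Let $v\in\F(A,\Lambda)$, $A'>A$ and $\Lambda'>\Lambda^2$. For every configuration of cells and every $x\in\mathcal M$, there is a field $v'\in\F(A',\Lambda')$ on $\mathcal M$, with the same unparametrized trajectories as $v$, such that every estimator $\widetilde a$ satisfies
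\[
\max_{f\in\{v,v'\}}\E_f|\widetilde a-f(x)|^2\ge\frac cp\min\{r(x),1\}^2.
\]
The constant $c>0$ depends only on $A,A',\Lambda,\Lambda'$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The two fields have the same branches and give each cell the same label. The bound therefore applies to regularization on the oracle branch graph of \cite{mw}. In this two-point sense, knowing the labels can improve on Theorem~\ref{thm:upper} by at most a factor of order $p$ in squared error.

\subsection{Global risk for general branch geometry}

\begin{theorem}[Global upper bound]\label{thm:global}
Let $v\in\F(A,\Lambda)$ and $d,K\ge1$. Suppose that, for each $\epsilon\in(0,1]$, the set
\[
\mathcal A=\{\Phi_t(X_i):0\le t\le1,\ 1\le i\le N\}
\]
can be covered by at most $K\epsilon^{-d}$ sets of diameter at most $\epsilon$. If $N\ge p\sigma^2K$, then the velocity-aligned estimator satisfies
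\begin{equation}
\mathcal R(\widehat V,v)\le C\left(\frac{p\sigma^2K}{N}\right)^{2/(2d+1)}.
\label{global}
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=(p\sigma^2K/N)^{1/(2d+1)}\le1$. If $\delta>A^{-2}$, the claim holds because the error is at most $5M$. Suppose that $\delta\le A^{-2}$, and cover $\mathcal A$ by at most $K\delta^{-2d}$ sets of diameter at most $\delta^2$.

By \eqref{F1} and \eqref{taylor}, the endpoints of the arc $\{\Phi_t(X_i):0\le t\le\delta\}$ are at least $\delta/(2A)$ apart. The arc therefore meets at least $1/(2A\delta)$ sets of the cover. Call two cells related if their arcs meet a common set. Choose a maximal family of pairwise unrelated cells, and assign each cell to a member related to it. This gives a partition $\Pi_0$ of the cells with
\[
|\Pi_0|\le2AK\delta^{1-2d},\qquad\text{that is,}\qquad p\sigma^2|\Pi_0|\le2AN\delta^2 .
\]

If cell $i$ is assigned to cell $k$, then $|\Phi_s(X_i)-\Phi_t(X_k)|\le\delta^2$ for some $s,t\in[0,\delta]$. Lemma~\ref{lem:tube}, \eqref{F2} and \eqref{taylor} give
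\[
|v(X_i)-v(X_k)|\le C\delta,\qquad |X_i-X_k-(s-t)v(X_k)|\le C\delta^2.
\]
Subtracting these relations for two cells of a block $Q\in\Pi_0$ shows that $Q$ lies in $\mathcal T(X_i,v(X_i),C\delta,C^2\delta^2)$ for each $i\in Q$. Hence $r(X_i)^2\le C^2\delta^2+p\sigma^2/|Q|$. Summing over cells gives $\sum_ir(X_i)^2\le CN\delta^2$, and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

For a tree formed by $k$ lineages of duration at most one, we can take $d=1$ and $K=3Ak$. The risk is then at most $C(p\sigma^2k/N)^{2/3}$. This is the usual rate for $k$ separate Lipschitz regressions with known labels and times, and it holds however closely the branches run together.

The rate \eqref{global} is also available in the Laplacian form studied in \cite{mw}. We use Gaussian data fission \cite{fission} to separate the construction of the graph from the smoothing.

\begin{corollary}[An optimal Laplacian]\label{cor:lap}
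In the setting of Theorem~\ref{thm:global}, let $\sigma$ be known. Put $Y^\pm=Y\pm\sigma Z$, where $Z$ is an independent standard Gaussian matrix. There is an undirected graph with nonnegative weights, computed from the states and $Y^+$, whose Laplacian $L$ makes $\widehat V=(I+\sqrt N L)^{-1}Y^-$ satisfy \eqref{global}.
\end{corollary}

\begin{proof}
The matrices $Y^\pm$ are independent, with mean $V$ and noise variance $2\sigma^2$. Let $\widetilde V$ be the velocity-aligned estimate computed from $Y^+$. For a partition $\Pi$, let $P_\Pi$ be the projection that averages over blocks. Choose $\Pi$ to minimize
\[
\|(I-P_\Pi)\widetilde V\|_F^2+p\sigma^2|\Pi|.
\]
Join any two cells of a block $Q$ with weight $1/|Q|$. Then $L=I-P_\Pi$, and $(I+\sqrt NL)^{-1}=P_\Pi+(1+\sqrt N)^{-1}(I-P_\Pi)$. Therefore
\begin{equation}
\E\bigl[\|\widehat V-V\|_F^2\mid\Pi\bigr]\le\|(I-P_\Pi)V\|_F^2+2p\sigma^2(|\Pi|+1).
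\label{clique}
\end{equation}
By the triangle inequality and minimality, for any partition $\Pi_0$ the right side is at most
\[
C\bigl(\|\widetilde V-V\|_F^2+\|(I-P_{\Pi_0})V\|_F^2+p\sigma^2|\Pi_0|\bigr).
\]
Take $\Pi_0$ from the preceding proof, or a single block if $\delta>A^{-2}$. Each term then has expectation at most $CN\delta^2$.
\end{proof}

We make no claim about the cost of computing this partition. The corollary shows that the limitation proved next comes from the information used to build the graph, and is not inherent in the quadratic penalty.

\subsection{The cost of state-only graphs}

From here on we use the \emph{uniform model}: $p=d\ge2$, $\mathcal M=\R^d$, and the states are independent and uniform on $[0,1]^d$. We fix $A\ge2$, $\Lambda>1$ and $\sigma>0$, write $\F=\F(A,\Lambda)$, and let $x_0$ be the center of the cube. Expectations now include the states, $N$ is sufficiently large, and constants may depend on $d,A,\Lambda,\sigma$.

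\begin{theorem}[Sharp rates with and without velocity information]\label{thm:sep}
The following statements hold in the uniform model.
\begin{enumerate}
\item[(a)] Over all estimators,
\[
\inf_{\widehat V}\sup_{v\in\F}\mathcal R(\widehat V,v)\asymp N^{-2/(2d+1)}.
\]
\item[(b)] Over state-only smoothers,
\[
\inf_{\widehat V}\sup_{v\in\F}\mathcal R(\widehat V,v)\asymp N^{-1/(d+1)}.
\]
This rate is attained by Laplacian regularization on a graph computed from the states.
\item[(c)] Every state-only smoother has mean squared error at least $cN^{-1/(d+1)}$ at $x_0$ for some single-bifurcation field \eqref{fork}. The velocity-aligned estimator has mean squared error at most $CN^{-2/(2d+1)}$ at $x_0$ for every $v\in\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

In the plane the two rates are $N^{-2/5}$ and $N^{-1/3}$. In every dimension $d\ge2$, a state-only smoother needs order $1/\epsilon$ times as many cells to guarantee root mean squared error $\epsilon$. No choice of kernel, metric, normalization or bandwidth based on the states removes this factor.

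\subsection{Limits of lineage reconstruction}

We finally consider estimating the ancestor map over the fixed time $T=1/(20A)$.

\begin{theorem}[Ancestors and velocities have the same exponent]\label{thm:anc}
The following statements hold in the uniform model.
\begin{enumerate}
\item[(a)] Numerical integration of $\widehat v$ gives an estimator $\widehat\Phi$ such that, for every $v\in\F$, with probability at least $1-1/N$,
\[
\sup_{x\in[3/8,5/8]^d}|\widehat\Phi(x)-\Phi_T(x)|\le CN^{-1/(2d+1)}(\log N)^{1/2}.
\]
\item[(b)] There are priors $\pi_0,\pi_1$ on $\F$, depending on $N$, and a number
\[
\eta_N\ge N^{-1/(2d+1)}(\log N)^{-(d+1)}
\]
with the following properties. Every field drawn from $\pi_\iota$, $\iota\in\{0,1\}$, satisfies
\[
\Phi_T(x)=x-Te_1-\iota\,\eta_Ne_2\qquad\text{whenever }x\cdot e_1=\tfrac12 .
\]
The total variation distance between the laws of the data under $\pi_0$ and $\pi_1$ tends to zero. Consequently, every estimator of $\Phi_T(x_0)$ has, for some $v\in\F$, error at least $\eta_N/2$ with probability at least $\frac12-o(1)$.
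\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:anc}.
\end{proof}

Both parts have an interpretation in terms of fate. Part (a) recovers the set of progenitors of any region in $[3/8,5/8]^d$, in Hausdorff distance, at the stated rate. For part (b), suppose that fate is decided by whether the second coordinate exceeds $\frac12$ when the first reaches $\frac12$. A strip of progenitors of width $\eta_N$ then has opposite fates under the two priors, and no method predicts these fates asymptotically better than chance.

The fields used for the lower bounds in Theorem~\ref{thm:sep}(a,b) and Theorem~\ref{thm:anc}(b) do not themselves branch. They repeat, throughout a region, the scaling that \eqref{fork} has at its branch points, and they use $\Lambda>1$. The lower bound in Theorem~\ref{thm:sep}(c) uses an actual bifurcation and holds with $\Lambda=1$. We do not determine the logarithmic factor in Theorem~\ref{thm:anc}, or the rate when the sampling density is known to be stationary under the flow.

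\appendix

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

We use the standard two-point bound. If two fields satisfy $\sum_i|v(X_i)-v'(X_i)|^2\le\sigma^2$, then Pinsker's inequality bounds the total variation distance between the two laws of $Y$ by $\frac12$. If a vector parameter has values $\mu,\mu'$ under these laws, the average of the two mean squared errors of any estimator is then at least $|\mu-\mu'|^2/8$.

\paragraph{A perturbation supported in a tube.}
Let $a=v(x)$ and $0<s\le1$. Write each $y\in\R^p$ as $y=x+\tau a+z$ with $z\perp a$, and set $w(y)=(\tau/s,z/s^2)$. Fix a smooth function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For small $\epsilon>0$, define
\[
\Psi=\epsilon s^2w_1\chi(|w|^2),\qquad q=v\cdot\nabla\Psi .
\]
The support of $\Psi$ lies in the ellipsoid $\{|w|<1\}\subseteq\mathcal T(x,a,s,s^2)$, where $|v-a|\le2Hs$ by Lemma~\ref{lem:tube}. Along a trajectory in this ellipsoid, $|\dot\tau|\le A^2$ and $|\dot z|\le2Hs$, while $|\ddot\tau|\le A^2$ and $|\ddot z|\le A$ almost everywhere. Thus $|\dot w|\le C/s$ and $|\ddot w|\le C/s^2$. The chain rule gives, with constants independent of $p$,
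\begin{equation}
|\nabla\Psi|\le C\epsilon,\qquad |q|\le C\epsilon s,\qquad |q(\Phi_t(y))-q(y)|\le C\epsilon t.
\label{bump}
\end{equation}
Moreover, $q(x)=\epsilon s$.

\paragraph{A change of clock.}
Take $\epsilon$ small enough that $|q|\le\frac12$, and let $v'=v/(1+q)$. Its ancestor maps are $\Phi'_{t'}(y)=\Phi_{t(y)}(y)$, where $t=t(y)$ solves
\[
t'=\int_0^t\bigl(1+q(\Phi_u(y))\bigr)\,du=t+\Psi(y)-\Psi(\Phi_t(y)).
\]
They form a semigroup by additivity of the integral. If $t'\le1$, then $t(y)\le2$, and $\Phi_t$ is $\Lambda^2$-Lipschitz for $t\le2$. On this range the right side is $C\epsilon$-Lipschitz in $y$ and has slope at least $\frac12$ in $t$. Hence $t(y)$ is $C\epsilon$-Lipschitz, and $\Phi'_{t'}$ is $(\Lambda^2+C\epsilon)$-Lipschitz. By \eqref{bump}, conditions \eqref{F1} and \eqref{F2} hold for $v'$ with constant $A+C\epsilon$. Therefore $v'\in\F(A',\Lambda')$ for small $\epsilon$. This step uses only the bounds \eqref{bump}.

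\paragraph{Conclusion.}
Choose $s=\frac12\min\{r(x),1\}$ and $\epsilon=\epsilon_0/\sqrt p$, with $\epsilon_0$ a small constant. Since $s<r(x)$,
\[
\sum_i|v'(X_i)-v(X_i)|^2\le C\epsilon^2s^2n(x,s)\le C\epsilon_0^2\sigma^2\le\sigma^2 .
\]
On the other hand, $|v'(x)-v(x)|\ge\epsilon s/(2A)$. The two-point bound proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Put $\delta=N^{-1/(2d+1)}$ and $h=N^{-1/(d+1)}$.

\paragraph{Upper bounds.}
For (a), apply Theorem~\ref{thm:global} with $\mathcal A\subseteq[-A,1+A]^d$.

For (b), partition $[0,1]^d$ into $O(h^{-d})$ cubes of side at most $h$. Form the graph of this partition as in Corollary~\ref{cor:lap}, and use $(I+\sqrt NL)^{-1}Y$. Lemma~\ref{lem:tube} with $t=0$ and the calculation in \eqref{clique} bound the risk by $C(h+h^{-d}/N)\le Ch$.

For (c), let $x\in[\frac14,\frac34]^d$. The tube $\mathcal T(x,v(x),\delta,\delta^2)$ lies in the unit cube and has volume at least $c\delta^{2d-1}$. A Chernoff bound gives $n(x,\delta)\ge c\delta^{-2}$ except with probability $e^{-c\delta^{-2}}$. Thus
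\begin{equation}
\mathbb P\bigl(r(x)>C\delta\bigr)\le e^{-c\delta^{-2}}.
\label{radius}
\end{equation}
The claim follows from Theorem~\ref{thm:upper} and the bound $5M$ on the error.

\paragraph{Lower bound in (a).}
Apply the construction of Appendix~\ref{app:local} to the constant field $e_1\in\F(1,1)$, with a small fixed $\epsilon$. Place $m\asymp s^{-(2d-1)}$ translates $\Psi_k$ of $\Psi$ in the cube, with disjoint ellipsoids. For every $\omega\in\{0,1\}^m$, the function $\sum_k\omega_k\Psi_k$ satisfies \eqref{bump}. We obtain fields
\[
v_\omega=e_1+\sum_k\omega_kf_k\in\F,
\]
where $f_k$ is supported in the $k$th ellipsoid, $|f_k|\le Cs$, and $|f_k|\ge cs$ on the concentric ellipsoid of half the size.

Let $D_k=\sum_i|f_k(X_i)|^2$. Then $\E D_k\asymp Ns^{2d+1}$ and $\operatorname{Var}D_k\le Cs^2\E D_k$. Take $s$ to be a small constant multiple of $\delta$, so that $c\le\E D_k\le\sigma^2/2$. By Chebyshev's inequality, $c/2\le D_k\le\sigma^2$ with probability at least $\frac12$. Draw $\omega$ uniformly. Apply the two-point bound to the velocities of the cells in the $k$th ellipsoid, conditionally on the states and the other coordinates of $\omega$. The Bayes risk is at least
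\[
\frac1{8N}\sum_k\E\bigl[D_k\mathbf 1\{D_k\le\sigma^2\}\bigr]\ge\frac{cm}N\ge c\delta^2 .
\]

\paragraph{Lower bound in (b).}
Let $\nu$ be uniform on the unit sphere, let $\lambda$ have a smooth density supported in $[1,2]$, and let $\varphi$ be uniform on $[0,2\pi]$, all independently. Since $d\ge2$, we can measurably choose a unit vector $\theta=\theta(\nu,\lambda)$ with $\theta\cdot\nu=\sqrt h/\lambda$. For a small constant $\kappa>0$, consider the random field
\[
v(x)=\theta+\kappa\sqrt h\cos(\psi(x))\,\nu,\qquad \psi(x)=\lambda\,\nu\cdot x/h+\varphi .
\]
Along a trajectory, $\dot\psi=h^{-1/2}(1+\kappa\lambda\cos\psi)$, so the acceleration is at most $\kappa(1+2\kappa)$. The flow translates the component of $x$ orthogonal to $\nu$. The component along $\nu$ follows an autonomous scalar equation. The derivative of its flow is the ratio of the final to the initial speed, which is at most $(1+2\kappa)/(1-2\kappa)$. Hence $v\in\F$ for small $\kappa$.

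Define
\[
\phi(y)=\E\cos(\lambda y),\qquad F(z)=\E\bigl[\nu_1\nu\,\phi(\nu\cdot z)\bigr].
\]
Then $|F|\le1$ and $F(0)=e_1/d$. The vector $\lambda\nu$ has a bounded, compactly supported density on $\R^d$, so $F\in L^2(\R^d)$ by Plancherel's theorem.

Fix a cell $i$ and condition on the states. The random weight $U=2\nu_1\cos\psi(X_i)$ satisfies $|U|\le2$. Averaging first over $\varphi$ gives
\begin{equation}
\E U=0,\qquad f(x):=\E[Uv(x)]=\kappa\sqrt h\,F\bigl((x-X_i)/h\bigr).
\label{mixture}
\end{equation}
Thus a signed mixture of admissible fields is a bump of height $\sqrt h$ and width $h$ in every direction.

Let \eqref{linear} be the estimate at cell $i$, and let $B(v)=w_0+\sum_kW_kv(X_k)-v(X_i)$ be its bias. Its conditional mean squared error, averaged over the random field, is
\[
R=\E|B(v)|^2+\sigma^2\sum_k\|W_k\|_F^2 .
\]
By \eqref{mixture}, $\E[UB(v)]=\sum_kW_kf(X_k)-f(X_i)$. The Cauchy--Schwarz inequality gives
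\begin{equation}
|f(X_i)|\le\sqrt R\,\Bigl(\sup|U|+\sigma^{-1}\Bigl(\sum_k|f(X_k)|^2\Bigr)^{1/2}\Bigr).
\label{dual}
\end{equation}
The left side equals $\kappa\sqrt h/d$. Averaging over the states,
\[
\E\sum_k|f(X_k)|^2\le h+Nh^{d+1}\|F\|_{L^2}^2\le C.
\]
Taking expectations in \eqref{dual} and using Cauchy--Schwarz again yields $\E R\ge ch$. This holds for each $i$, which proves (b).

\paragraph{Lower bound in (c).}
We produce the same bump from the fields \eqref{fork}. Let $b_0(y)=\operatorname{sgn}(y)(|y|/(2d))^{1/2}$. Away from the origin, its distributional Fourier transform is a nonzero multiple of $\operatorname{sgn}(\omega)|\omega|^{-3/2}$. The transform of $\phi$ is smooth and supported in $1\le|\omega|\le2$. Dividing the two transforms gives a real Schwartz function $\mu$ with $\int\mu=0$ and $b_0*\mu=\phi$.

Draw $\nu$ uniformly, choose a unit vector $\theta(\nu)\perp\nu$, and independently draw $t$ with density $|\mu|/\|\mu\|_{L^1}$. Let $v$ be the field \eqref{fork} with $y_0=\nu\cdot x_0+ht$, and put $U=\nu_1\|\mu\|_{L^1}\operatorname{sgn}\mu(t)$. Then $U$ is bounded and $\E[U\mid\nu]=0$. For $x$ in the cube and $|t|\le d/h$, the functions $b$ and $b_0$ agree at $\nu\cdot x-y_0$. By the homogeneity of $b_0$ and the rapid decay of $\mu$,
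\[
f(x):=\E[Uv(x)]=\sqrt h\,F\bigl((x-x_0)/h\bigr)+O(h^{d+1})
\]
uniformly on the cube. Hence $|f(x_0)|\ge c\sqrt h$ and $\E\sum_k|f(X_k)|^2\le C$. Inequality \eqref{dual}, with $x_0$ in place of $X_i$, again gives $\E R\ge ch$. \qed

\section{Proof of Theorem~\ref{thm:anc}}\label{app:anc}

\subsection*{Upper bound}

Let $\delta=N^{-1/(2d+1)}$ and $\mathbb G=N^{-1}\mathbb Z^d\cap[\frac14,\frac34]^d$. Apply \eqref{radius} and Theorem~\ref{thm:upper} with $u=2\sqrt{\log N}$ at each point of $\mathbb G$. With probability at least $1-1/N$,
\[
\max_{z\in\mathbb G}|\widehat v(z)-v(z)|\le\eta:=C\delta\sqrt{\log N}.
\]
Set $n=\lceil1/\delta\rceil$ and $\Delta=T/n$. Let $z_0$ be a point of $\mathbb G$ nearest to $x$, let $z_{k+1}$ be a point of $\mathbb G$ nearest to $z_k-\Delta\widehat v(z_k)$, and put $\widehat\Phi(x)=z_n$. On the above event, $|\widehat v|\le2A$ on $\mathbb G$. Since $2AT+(n+1)\sqrt d/N<\frac18$, induction shows that no step leaves $[\frac14,\frac34]^d$ and that each rounding error is at most $\sqrt d/N$. By \eqref{taylor} and \eqref{telescope},
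\[
|z_n-\Phi_T(x)|\le\Lambda\sqrt d/N+\Lambda n\bigl(\Delta\eta+A\Delta^2/2+\sqrt d/N\bigr)\le C\eta .
\]

\subsection*{Lower bound}

We treat the first coordinate as time and move the remaining coordinates by a sequence of small maps. Steps 1--3 construct a sequence whose product is either the identity or a translation, according to the parities of certain bit strings. Step 4 turns the sequence into a field, and Step 5 shows that the data do not reveal the parities.

For a map $\phi$ of Euclidean space, write $[\phi]=\operatorname{Lip}(\phi-\id)$. Products denote composition. A map is supported in a set if it is the identity outside that set. If $[\phi]<1$, then $\phi$ is a homeomorphism, and it preserves any ball in which it is supported. We use the elementary bounds
\[
[\phi^{-1}]\le\frac{[\phi]}{1-[\phi]},\qquad 1+[\phi\psi]\le(1+[\phi])(1+[\psi]).
\]
For finitely or countably many such maps supported in disjoint closed balls, $[\prod_k\phi_k]\le\sup_k[\phi_k]$. To see this, cut a segment where it leaves the balls containing its endpoints, since the displacement vanishes there.

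In Steps 1--3 all maps act on $\R^{d-1}$, and $e$ is the first coordinate vector of that space. Let $m=\lceil2\log_2N\rceil$, and let $\kappa>0$ be small. Until $\kappa$ is fixed in Step 4, constants $C$ depend only on $d$. Set
\[
R_0=\sqrt d+1,\qquad R_1=3R_0/\kappa,\qquad R_2=7R_1m/\kappa,\qquad Q=\lceil9R_2\rceil .
\]
Let $\vartheta$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be linear on $[2,3]$.

\paragraph{Step 1: splitting a translation into local maps.}
The functions $\chi_z(y)=\prod_i(1-|y_i-z_i|)_+$, $z\in\mathbb Z^{d-1}$, sum to one. Color $z$ by its residue modulo $Q$, and number the colors $1,\dots,Q^{d-1}$. Define
\[
E_j=\id+\kappa e\sum_{\operatorname{color}(z)\le j}\chi_z .
\]
Then $[E_j]\le C\kappa$, $E_0=\id$, and $E_{Q^{d-1}}$ is translation by $\kappa e$. Moreover,
\[
E_jE_{j-1}^{-1}=\prod_{\operatorname{color}(z)=j}\phi_z,\qquad \phi_z=\id+\kappa e\,(\chi_z\circ E_{j-1}^{-1}).
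\]
Here $[\phi_z]\le C\kappa$, and $\phi_z$ is supported in the closed ball $B(z,R_0)$. For points $z$ of one color, even the balls $B(z,4R_2)$ are disjoint.

\paragraph{Step 2: writing each local map as a commutator.}
Fix $z$, and choose $o$ with $|o-z|=R_1$. Let $D(y)=o+(1-\kappa)(y-o)$. Since $(1-\kappa)(R_1+R_0)<R_1-R_0$, the balls $D^kB(z,R_0)$, $k\ge0$, are disjoint. Define
\[
g=\prod_{k\ge0}D^k\phi_zD^{-k},\qquad h(y)=y-\kappa(y-o)\,\vartheta(|y-o|/R_1).
\]
Then $[g]\le C\kappa$ and $[h]\le4\kappa$. Both maps are supported in $B'=B(o,3R_1)$. The map $h$ agrees with $D$ on $B(o,2R_1)$, which contains the support of $g$. Therefore $hgh^{-1}=DgD^{-1}=\phi_z^{-1}g$, and
\begin{equation}
\phi_z=ghg^{-1}h^{-1}.
\label{comm}
\end{equation}

\paragraph{Step 3: switching the commutator by a parity.}
Define
\[
S(y)=y+7R_1e\,\vartheta(|y-o|/R_2).
\]
Then $[S]\le\kappa/m$, so $[S^j]\le C\kappa$ for $|j|\le m$. For these $j$, the map $S^j$ acts on $B'$ as translation by $7R_1je$, and the balls $S^jB'$ are disjoint. Put
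\[
U=\prod_{1\le j\le m,\ j\text{ odd}}S^jhS^{-j}.
\]
Its factors are translates of $h$, so $[U]\le4\kappa$.

For $0\le J\le m$, the restriction of $S^{-J}US^J$ to $B'$ is $h$ if $J$ is odd, and the identity if $J$ is even. Its other factors are supported away from $B'$ and commute with $g$ and $h$. By \eqref{comm},
\begin{equation}
g\,S^{-J}US^{J}\,g^{-1}\,S^{-J}U^{-1}S^{J}=
\begin{cases}\phi_z,&J\text{ odd},\\ \id,&J\text{ even}.\end{cases}
\label{word}
\end{equation}
Now take bits $s_1,\dots,s_m$ with sum $J$, and expand each $S^{\pm J}$ as $S^{\pm s_1}\cdots S^{\pm s_m}$. This writes \eqref{word} as a word of $4m+4$ factors, counting identity factors. Each bit controls exactly four factors, and no factor depends on more than one bit. Every factor is supported in $B(z,4R_2)$ and moves points by at most $7R_1$. Every partial product is a product of at most eight maps from $g^{\pm1}$, $U^{\pm1}$ and $S^j$ with $|j|\le m$. It therefore satisfies $[\,\cdot\,]\le C\kappa$.

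Give each $z$ its own bit string. Execute the words for all $z$ of one color simultaneously, factor by factor from right to left, and take the colors in order. We call this a \emph{round}. It consists of $Q^{d-1}(4m+4)$ maps. If all strings have parity $\iota$, the product after $j$ colors is $E_j$ when $\iota=1$, and the identity when $\iota=0$. The whole round is then translation by $\iota\kappa e$.

Concatenate any number of rounds, using new strings in each round, all of parity $\iota$. We obtain maps $\psi_1,\psi_2,\dots$ with
\begin{equation}
[\psi_k]\le C\kappa,\qquad[\psi_k\cdots\psi_1]\le C\kappa,\qquad\sup|\psi_k-\id|\le7R_1.
\label{program}
\end{equation}
These bounds do not depend on the number of rounds, because completed rounds are translations.

\paragraph{Step 4: realizing the maps by a field.}
Let $\ell\in(0,1)$ be chosen below, and put $w=\kappa\ell^2/(7R_1)$ and $t_0=\frac12-T$. Use
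\[
n_\ell=\bigl\lfloor T/\bigl(\ell\,Q^{d-1}(4m+4)\bigr)\bigr\rfloor
\]
rounds. Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $\tau\in[k-1,k]$, let
\[
I_\tau=\id+\zeta(\tau-k+1)(\psi_k-\id),\qquad F_\tau=I_\tau\psi_{k-1}\cdots\psi_1 .
\]
Keep $F_\tau$ constant before the first map and after the last. On $\R^d=\R\times\R^{d-1}$, define
\[
G(t,y)=\bigl(t,\,wF_{(t-t_0)/\ell}(y/w)\bigr),\qquad \Phi_s(x)=G\bigl(G^{-1}(x)-se_1\bigr).
\]
The corresponding field is $v=(\partial_tG)\circ G^{-1}$. By \eqref{program},
\[
[G]\le C\kappa,\qquad|v-e_1|\le C\kappa\ell,\qquad|\partial_t^2G|\le C\kappa .
\]
In particular, $\operatorname{Lip}(\Phi_s)\le1+C\kappa$. Fix $\kappa$ small enough that $v\in\F$. From now on constants may depend on $\kappa$, and hence on $A$ and $\Lambda$.

All rounds take place between $t_0$ and $\frac12$. The formula for $\Phi_T$ in the theorem therefore holds with $\eta_N=\kappa wn_\ell$. Let $\pi_\iota$ be the law of $v$ when the strings are independent and uniform among strings of parity $\iota$.

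In the slab where $\tau=(t-t_0)/\ell\in[k-1,k)$, the field is
\[
v(t,y)=\Bigl(1,\ \frac w\ell\,\zeta'(\tau-k+1)\,(\psi_k-\id)\bigl(I_\tau^{-1}(y/w)\bigr)\Bigr).
\]
It depends only on $\psi_k$. The map $I_\tau$ preserves each ball $B(z,4R_2)$ of the current color, so for $y/w$ in such a ball the field depends only on the current factor of the word for $z$. Consequently, each bit affects $v$ only in its own region, a union of four cylinders of total volume
\[
\mathsf V\asymp\ell(mw)^{d-1}\asymp\ell^{2d-1}m^{d-1}.
\]
Different bits have disjoint regions. Outside these regions, the field is deterministic and is the same under both priors.

\paragraph{Step 5: the data do not reveal the parity.}
Choose $\ell=c_0(Nm^{d-1})^{-1/(2d+1)}$, where $c_0$ is a small constant. Then $n_\ell\asymp\ell^{-1}m^{-d}$, and for large $N$,
\[
\eta_N\ge c\,\ell m^{-d}\ge N^{-1/(2d+1)}(\log N)^{-(d+1)}.
\]

At most $C\ell^{-1}w^{-(d-1)}\le N$ strings have a region that meets the unit cube. Since $N\mathsf V\asymp\ell^{-2}$ grows polynomially in $N$, a Chernoff bound shows that, with probability $1-o(1)$, each region contains at most $2N\mathsf V$ cells. Condition on states with this property.

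Fix a string. Let $P_{k,0}$ and $P_{k,1}$ be the laws of the observations in the region of its $k$th bit, under the two values of that bit. The squared distance between their mean vectors is at most
\[
CN\mathsf V\ell^2\le Cc_0^{2d+1}\le\sigma^2
\]
for small $c_0$. Hence $\operatorname{TV}(P_{k,0},P_{k,1})\le\frac12$. Let $P_{\rm even}$ and $P_{\rm odd}$ be the joint laws of the observations in all $m$ regions under the two parities. Expanding the tensor product shows that
\[
P_{\rm even}-P_{\rm odd}=2^{1-m}\bigotimes_{k=1}^m(P_{k,0}-P_{k,1}).
\]
Therefore
\[
\operatorname{TV}(P_{\rm even},P_{\rm odd})=\prod_{k=1}^m\operatorname{TV}(P_{k,0},P_{k,1})\le2^{-m}\le N^{-2}.
\]
Under either prior, observations belonging to different strings are conditionally independent. The remaining observations are independent of them and have the same law under both priors. The conditional total variation distance between the full data sets is thus at most $1/N$. The states have the same law under both priors, so the unconditional distance tends to zero.

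Finally, an estimate of $\Phi_T(x_0)$ with error less than $\eta_N/2$ identifies $\iota$. The two error probabilities of any test sum to at least $1-o(1)$, which proves the last assertion. \qed

\end{document}
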